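\documentclass[DIV=14]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[algo2e,vlined,algoruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*),itemsep=0pt,topsep=5pt}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The matrix--vector complexity of functions of a Hermitian--definite pencil}
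\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many products with the Hermitian matrices $A$ and $B$ are needed to approximate $Af(A^{-1}B)v$ to a tolerance $\eps$, when the spectrum of $A$ lies in $[1,\mu]$ and that of $A^{-1}B$ lies in a given interval. Arithmetic is exact, only these products are counted, and the worst case is taken over matrices of all orders. For every continuous real $f$, the answer is $g^{-1}\sum_j\log_+(\rho_j/\eps)$, up to a remainder $O(g^{-1}d\log d+d)$. Here the $\rho_j$ are the errors of best rational approximation to $f$, $d$ is the polynomial degree needed for accuracy $\eps/2$, and $g$ is the convergence rate of the conjugate gradient method for $A$. The lower bound holds for all adaptive randomized algorithms. The upper bound is attained by a Chebyshev recurrence whose inner solves use predicted initial guesses and residual feedback. For fixed $\mu$ and a fixed interval, this gives the exact leading term as $\eps\to0$ for the weighted geometric mean and for the logarithm, and it does the same for the exponential on $[-1,1]$. For these functions we also obtain bounds that are tight up to constant factors uniformly in the length of the interval, over an explicit range of tolerances.
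\end{abstract}

\section{Introduction}\label{sec:intro}

Take two Hermitian matrices $A,B\in\C^{n\times n}$, the first of which is positive definite. The pencil $B-\lambda A$ has real eigenvalues, and a real function $f$ on an interval $\cI$ that contains them defines the Hermitian matrix
\[
\varphi(A,B):=Af(A^{-1}B).
\]
For $f(x)=x^t$ this is the weighted geometric mean $A\#_tB$, which also represents discrete fractional Sobolev norms \citep{al09}. The exponential arises in the solution of $Au'=-Bu$, where $A$ is a mass matrix and $B$ a stiffness matrix.

\citet{bfi25} analyze the conditioning of $\varphi$ and its evaluation for dense matrices. They single out a second problem and leave it for future work: computing $\varphi(A,B)v$ for a vector $v$, when $A$ and $B$ are large and sparse. The difficulty is that $A^{-1}B$ and its resolvents can be applied only by solving linear systems. If these are solved iteratively, one obtains an inner--outer method, and it is not clear how far such methods are from the best possible. Here, we find the least number of products that any method needs.

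Fix a compact interval $\cI$, a continuous $f:\cI\to\mathbb R$, and numbers $\mu>1$ and $\eps>0$. We consider all pencils, of any order, such that
\begin{equation}\label{eq:class}
I\preceq A\preceq\mu I\quad\text{and the eigenvalues of $A^{-1}B$ lie in $\cI$.}
\end{equation}
An algorithm is given $v$ and may ask for $Aw$ or $Bw$, for vectors $w$ that it chooses adaptively and possibly at random. All other operations are free and exact. For every input, it must return with probability at least $2/3$ a vector $y$ such that
\begin{equation}\label{eq:goal}
\|y-\varphi(A,B)v\|_{A^{-1}}\le\eps\|v\|_A,\qquad \|w\|_A:=(w^*Aw)^{1/2}.
\end{equation}
These norms are invariant under congruence; using 2-norms instead changes $\eps$ by a factor of at most $\mu$. We denote by $Q=Q(f,\mu,\eps)$ the least $N$ such that some algorithm achieves this with at most $N$ products, for every order $n$.

Let $\rho_j=\rho_j(f)$ be the error of best uniform approximation to $f$ on $\cI$ by real rational functions of type $(j+1,j)$, that is, with numerator of degree at most $j+1$ and denominator of degree at most $j$. Write $\log_+t=\max(\log t,0)$, and set
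\[
\cE(f,\eps):=\sum_{j\ge0}\log_+\frac{\rho_j(f)}{\eps},\qquad
q:=\frac{\sqrt\mu-1}{\sqrt\mu+1},\qquad g:=\log\frac1q,\qquad \ell:=\log\frac1\eps .
\]

\begin{theorem}\label{thm:main}
Let $f:\cI\to\mathbb R$ be continuous, let $\mu>1$ and $\eps>0$, and let $d\ge2$ be such that some polynomial of degree at most $d$ is within $\eps/2$ of $f$ on $\cI$. Then
\[
\frac{\cE(f,\eps)-3d\log(9d)}{g}\;\le\;Q(f,\mu,\eps)\;\le\;\frac{\cE(f,\eps)+3d\log(9d)}{g}+4d .
\]
The upper bound is attained by a deterministic algorithm that makes $d$ products with $B$.
\end{theorem}

The order $d\log d$ of the remainder cannot be improved in general (Remark~\ref{rem:sharp}). For fixed $\mu$, the theorem gives the leading term of $Q$, constant included, whenever $\cE$ dominates $d\log d$. This excludes, for instance, $f(x)=|x|$ and rational functions with a finite pole, but it covers the functions mentioned above.

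\begin{corollary}\label{cor:exact}
Fix $\mu>1$, $\cI$, and $f$, and let $\eps\to0$.
\begin{enumerate}
\item If $f$ is analytic on $\cI$ and $\rho_j^{1/j}\to e^{-\gamma}$, with $0<\gamma<\infty$, then $Q\sim\ell^2/(2\gamma g)$.
\item If $\cI=[1,\kappa]$ and $f(x)=x^t$, with $0<t<1$, or $f(x)=\log x$, then
\[
Q\sim\frac{K(z_0)}{2\pi K\bigl(\sqrt{1-z_0^2}\bigr)}\cdot\frac{\ell^2}{g},\qquad z_0:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
where $K$ is the complete elliptic integral of the first kind, as a function of the modulus.
\item If $\cI=[-1,1]$ and $f(x)=e^x$, then $Q\sim\ell^2/(4g\log\ell)$.
\end{enumerate}
\end{corollary}

For large $\kappa$, the first fraction in (b) is close to $\log(16\kappa)/(4\pi^2)$. When $\cI$ is long and $\eps$ is moderate, however, the remainder in Theorem~\ref{thm:main} is the larger term. The next result deals with this stiff regime. We write $\asymp$ for equality up to constant factors.

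\begin{theorem}\label{thm:stiff}
Let $0<t<1$. There is a constant $C$ such that the following hold for all $\mu\ge2$. Both $C$ and the implied constants depend on $t$ at most.
\begin{enumerate}
\item If $f(x)=x^t$ or $f(x)=\log x$ on $[1,\kappa]$, with $\kappa\ge2$ and $\ell\ge C\log\kappa$, then
\[Q\asymp\sqrt\mu\,\bigl(\sqrt\kappa\,\ell+\ell^2\log\kappa\bigr).\]
\item If $f(x)=e^{-x}$ on $[0,\tau]$, with $\tau\ge2$ and $C\log\tau\le\ell\le\tau$, then
$Q\asymp\sqrt\mu\,\bigl(\sqrt{\tau\ell}+\ell^2\bigr)$.
\end{enumerate}
\end{theorem}

In both cases the first term is $\sqrt\mu$ times the polynomial degree of $f$. When it dominates, $O(\sqrt\mu)$ inner iterations per outer step are enough on average, whatever the tolerance in the stated range.

Krylov and quadrature methods for $(A\#_tB)v$ are developed by \citet{fi18}; see also \citet{hht08}. The inner tolerance of a Krylov method can be relaxed as the outer iteration converges \citep{ss03,bf05}, and this has been exploited for matrix functions by \citet{eh06}, \citet{gs21}, and \citet{xx23}. Applied to a polynomial method, relaxation leads essentially to the sum in Theorem~\ref{thm:main} with the errors of best \emph{polynomial} approximation in place of $\rho_j$. For $x^t$ on $[1,\kappa]$, that sum is about $\sqrt\kappa\,\ell^2/4$. Quadrature needs few solves, but the shifted matrices can have condition number close to $\kappa\mu$, and the standard bounds again give $\sqrt{\kappa\mu}\,\ell^2$. Our algorithm removes the factor $\sqrt\kappa$ from the term in $\ell^2$.

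For a single matrix, lower bounds go back to \citet{ny83}. They were extended to randomized algorithms by \citet{ch24} and \citet{dem26}, whose bounds are governed by polynomial degree. We know of no earlier lower bound for pencils beyond those inherited from that case.

Several ingredients of the proofs are borrowed. Hankel matrices of Chebyshev coefficients underlie the Carath\'eodory--Fej\'er method \citep{tg83}, and Hankel ranks bound the cost of noncommutative polynomials \citep{ni91}. Our hard pencil uses a M\"obius automorphism of Fock space \citep{dp98}. Initial guesses built from earlier solutions are standard \citep{fi98}. Feeding errors back through a filter is the idea of noise shaping \citep{gu03}, and our determinant identities play the role of the sensitivity integral of \citet{bo45}.

Section~\ref{sec:prelim} fixes the notation and relates $\rho_j$ to a Hankel matrix. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:alg} describes the algorithm and completes the proof of Theorem~\ref{thm:main}. Corollary~\ref{cor:exact} and Theorem~\ref{thm:stiff} are proved in Section~\ref{sec:examples}, and Section~\ref{sec:concl} lists some open questions.

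\section{Preliminaries}\label{sec:prelim}

We denote by $\|\cdot\|$ the 2-norm, by $\|\cdot\|_F$ the Frobenius norm, by $\|\cdot\|_\infty$ the uniform norm on $\cI$, and by $\sigma_1\ge\sigma_2\ge\cdots$ the singular values. The matrix $Z$ has ones on the first subdiagonal and zeros elsewhere, and $e_1$ is the first column of the identity.

Our lower bounds remain valid if the algorithm may ask for $(\alpha A+\beta B)w$, with any scalars $\alpha$ and $\beta$, at the price of one product. Our algorithm multiplies by $B$ only vectors that it also multiplies by $A$. Thus we may replace $B$ by a combination of $A$ and $B$, and assume in Sections~\ref{sec:prelim}--\ref{sec:alg} that $\cI=[-1,1]$. The second condition in \eqref{eq:class} then reads $-A\preceq B\preceq A$.

Let $\sum_{k\ge0}a_kT_k$ be the Chebyshev series of $f$, and let $H_f:=(a_{i+j})_{i,j\ge1}$. If $f$ is a polynomial of degree at most $d$, then $H_f$ vanishes outside its leading block of order $d-1$, with which we identify it.

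We use two classical facts on bounded Hankel matrices $H=(h_{i+j})_{i,j\ge0}$ \citep[Chaps.~1 and~4]{pe03}. By Kronecker's theorem, if $H$ has rank at most $j$, then $\sum_k h_k\zeta^k=P(\zeta)/D(\zeta)$, where $\deg P<j$, $\deg D\le j$, and $D$ has no zeros in the closed unit disk. By the theorem of Adamjan, Arov, and Kre\u{\i}n, if $H$ is real and compact, then there is a real Hankel matrix $H'$ of rank at most $j$ with $\|H-H'\|=\sigma_{j+1}(H)$.

\begin{lemma}\label{lem:hankel}
For continuous $f$ we have $\sigma_{j+1}(H_f)\le2\rho_j(f)$. If $f$ is a real polynomial of degree at most $d$, then also $\rho_j(f)\le4d\,\sigma_{j+1}(H_f)$.
\end{lemma}

\begin{proof}
For $k\ge1$, the numbers $a_k/2$ are Fourier coefficients of $f(\cos\theta)$, so $\|H_f\|\le2\|f\|_\infty$. Let $R$ have type $(j+1,j)$ and no poles in $\cI$. Since $(1-z^2)/(1-2zx+z^2)=1+2\sum_{k\ge1}z^kT_k(x)$, a pole of order $s$ contributes at most $s$ to the rank of $H_R$. So does a polynomial part of degree $s+1$. Hence $H_R$ has rank at most $j$, and the first inequality follows.

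For the second, we may assume $j\le d-2$, as otherwise $\rho_j=0$. Take $H'=(a'_{i+k})_{i,k\ge1}$ real, of rank at most $j$, with $\|H_f-H'\|=\sigma_{j+1}(H_f)$. Kronecker's theorem and the substitution $x=(\zeta+\zeta^{-1})/2$ show that $R=a_0+a_1T_1+\sum_{k\ge2}a'_kT_k$ has type $(j+1,j)$. The matrix $H_f-H'$ has rank at most $2d$, so its trace norm is at most $2d\,\sigma_{j+1}(H_f)$. The trace norm bounds the sum of the moduli of the entries on any one diagonal, and two adjacent diagonals contain all the $a_k-a'_k$ with $k\ge2$. Therefore $\|f-R\|_\infty\le4d\,\sigma_{j+1}(H_f)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first replace a general algorithm by one that only forms linear combinations. A \emph{chain} of length $N$ for $(A,B,v)$ is a sequence of subspaces
\[
\cM_0=\C v,\qquad \cM_j=\cM_{j-1}+\C(\alpha_jA+\beta_jB)w_j,\quad w_j\in\cM_{j-1},\quad j=1,\dots,N .
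\]

\begin{lemma}\label{lem:chain}
Let $A$ and $B$ be selfadjoint operators on a Hilbert space, with $cI\preceq A\preceq c\mu I$ for some $c>0$ and $-A\preceq B\preceq A$, and let $v\ne0$. If $Q(f,\mu,\eps)\le N$, then there are a chain of length $N$ and a vector $y\in\cM_N$ such that $\|y-\varphi(A,B)v\|_{A^{-1}}\le2\eps\|v\|_A$.
\end{lemma}

The proof, a variant of known simulation arguments, is in the Appendix. We apply the lemma to one pencil, which depends on $\mu$ but not on $f$.

\subsection{A hard pencil}

Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in the letters $1$ and $2$. Let $\Omega$ be the empty word, and let $S_i$ put the letter $i$ in front of a word. Then $S_i^*S_j=\delta_{ij}I$ and $S_i^*\Omega=0$. Set
\[
s:=\sqrt{1-q^2},\quad R:=I-qS_1,\quad U:=(qI-S_1)R^{-1},\quad V:=sR^{-1}S_2,\quad \omega_k:=sV^kR^{-1}\Omega .
\]
Since $(qI-S_1)^*(qI-S_1)=R^*R$, the operator $U$ is an isometry. For $\xi\in\ker S_1^*$, the series $R^{-1}\xi=\sum_kq^kS_1^k\xi$ has orthogonal terms. Hence $sR^{-1}$ maps $\ker S_1^*$ isometrically into $\ker(S_1^*-qI)=\ker U^*$. As $\ker S_1^*$ contains $\Omega$ and the range of $S_2$, which are orthogonal, $V$ is an isometry, $V^*\omega_0=0$, and the $\omega_k$ are orthonormal. Moreover,
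\begin{equation}\label{eq:fock}
UU^*+VV^*\preceq I,\qquad U^*\omega_k=0,\qquad R^*\omega_0=s^2\omega_0,\qquad V^*R=s^2V^* .
\end{equation}

Define
\[
\varGamma:=\tfrac12(V+V^*)+\tfrac{\sqrt2-1}{2}(\omega_1\omega_0^*+\omega_0\omega_1^*),\qquad
A:=RR^*,\qquad B:=R\varGamma R^*,\qquad v:=\omega_0 .
\]
The closed span of the $\omega_k$ reduces $V$ and $\varGamma$. On it, $\varGamma$ is the matrix of multiplication by $x$ in the orthonormal basis $T_0,\sqrt2T_1,\sqrt2T_2,\dots$ for the Chebyshev weight. On the orthogonal complement, $\varGamma=(V+V^*)/2$. Thus $\|\varGamma\|\le1$ and
\begin{equation}\label{eq:target}
f(\varGamma)\omega_0=a_0\omega_0+\frac1{\sqrt2}\sum_{k\ge1}a_k\omega_k .
\end{equation}
It follows that $-A\preceq B\preceq A$. Also $(1-q)^2I\preceq A\preceq(1+q)^2I$, and $(1+q)^2/(1-q)^2=\mu$, so Lemma~\ref{lem:chain} applies.

\begin{lemma}\label{lem:struct}
If $Q(f,\mu,\eps)\le N$, then there are $z\in\mathcal F$ and a subspace $\cN$ of dimension $N'\le N$ with the following properties. Here $\wh U$ and $\wh V$ are the compressions of $U^*$ and $V^*$ to $\cN$, and $x_j$ is the orthogonal projection of $V^{*j}z$ onto $\cN$.
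\begin{enumerate}
\item $\|z-f(\varGamma)\omega_0\|\le2\eps$.
\item In some orthonormal basis, $\wh U$ and $\wh V$ are upper triangular with constant diagonals $q$ and $0$, respectively. Moreover, $\wh U^*\wh U+\wh V^*\wh V\preceq I$.
\item For $i,j\ge1$ we have $x_{j+1}=\wh Vx_j$ and $\omega_i^*x_j=\omega_{i+j}^*z$. Moreover, $\sum_{j\ge1}\|\wh Ux_j\|^2\le4\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the chain and the vector $y$ of Lemma~\ref{lem:chain}, and let $z=s^{-2}R^{-1}y$. We have $\varphi(A,B)=Rf(\varGamma)R^*$, $\|v\|_A=s^2$, and $\|w\|_{A^{-1}}=\|R^{-1}w\|$ for all $w$. This gives (a).

The line $\cM_0$ is invariant under $S_1^*$ and $S_2^*$, because $S_1^*\omega_0=q\omega_0$ and $S_2^*\omega_0=0$. Suppose that $\cM_{j-1}$ is invariant, and let $w\in\cM_{j-1}$. Since $RV=sS_2$ and $R\omega_0=s\Omega$,
\[
Aw=RR^*w,\qquad Bw=\tfrac s2\bigl(S_2R^*w+RS_2^*w\bigr)+c\,\Omega+c'S_2\omega_0
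\]
for some scalars $c$ and $c'$. Using $S_1^*R=S_1^*-qI$ and $S_2^*R=S_2^*$, we see that $S_1^*$ and $S_2^*$ map both vectors into $\cM_{j-1}$. By induction, $S_i^*\cM_j\subset\cM_{j-1}$ for $i=1,2$ and $j\ge1$.

Let $\cN=\cM_N\ominus\cM_0$. In an orthonormal basis adapted to the chain, the compressions of $S_1^*$ and $S_2^*$ to $\cN$ are strictly upper triangular. Compression to $\cN$ is multiplicative on operators that leave $\cM_0$ and $\cM_N$ invariant. Now (b) follows from \eqref{eq:fock} and
\[
U^*=(I-qS_1^*)^{-1}(qI-S_1^*),\qquad V^*=sS_2^*(I-qS_1^*)^{-1}.
\]

By \eqref{eq:fock}, $V^*z=s^{-4}V^*y\in\cM_N$. Hence, for $j\ge1$, the vector $V^{*j}z$ lies in $\cM_N$ and differs from $x_j$ by a multiple of $\omega_0$. This gives the two identities in (c). Finally, let $e=z-f(\varGamma)\omega_0$. As $U^*$ annihilates every $\omega_k$, we have
\[
\|\wh Ux_j\|^2\le\|U^*V^{*j}e\|^2\le\|V^{*j}e\|^2-\|V^{*(j+1)}e\|^2 ,
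\]
and the sum telescopes.
\end{proof}

\subsection{Counting the products}

The determinant of $\wh U$ is $q^{N'}$, whatever the algorithm does. On the other hand, $\wh U$ must nearly annihilate all the $x_j$. Comparing these two facts gives the first bound below. The second is needed only for Theorem~\ref{thm:stiff}.

\begin{theorem}\label{thm:lower}
Let $f$, $\mu$, $\eps$, and $d$ be as in Theorem~\ref{thm:main}, with $\cI=[-1,1]$.
\begin{enumerate}
\item $g\,Q(f,\mu,\eps)\ge\cE(f,40d^{3/2}\eps)$.
\item If $k\ge1$ and $|a_{k+2}|>6\eps+2e^{-k}\|f\|_\infty$, then $Q(f,\mu,\eps)\ge k\sqrt\mu/81$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:struct} with $N=Q$, and let $X=[x_1,\dots,x_{d-1}]$, so that $\|\wh UX\|_F\le2\eps$. Suppose that $\sigma_k(X)>0$. Let $w_j$ and $v_j$, for $j\le k$, be the leading left and right singular vectors of $X$, and extend the $w_j$ to an orthonormal basis of $\cN$. Since $\|\wh U\|\le1$, Hadamard's inequality and the arithmetic--geometric mean inequality give
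\begin{equation}\label{eq:det}
q^N\le|\det\wh U|\le\prod_{j\le k}\|\wh Uw_j\|=\prod_{j\le k}\frac{\|\wh UXv_j\|}{\sigma_j(X)}\le\prod_{j\le k}\frac{2\eps}{\sqrt k\,\sigma_j(X)} .
\end{equation}

Let $p$ be a real polynomial of degree at most $d$ with $\|f-p\|_\infty\le\eps/2$. Then $\|z-p(\varGamma)\omega_0\|\le3\eps$. By \eqref{eq:target} and Lemma~\ref{lem:struct}(c),
\begin{equation}\label{eq:XH}
[\omega_1,\dots,\omega_{d-1}]^*X=H_p/\sqrt2+E,\qquad\|E\|_F\le3\sqrt d\,\eps .
\end{equation}
If $\rho_{j-1}(f)>40d^{3/2}\eps$, then $j\le d-1$, and Lemma~\ref{lem:hankel} yields
\[
\sigma_j(X)\ge\frac{\rho_{j-1}(f)-\eps/2}{4\sqrt2\,d}-3\sqrt d\,\eps\ge\frac{\rho_{j-1}(f)}{10d}.
\]
Letting $k$ be the number of these indices $j$ and taking logarithms in \eqref{eq:det} proves (a).

For (b), Lemma~\ref{lem:struct}(b) gives
\[
\|\wh V\|_F^2\le N'-\|\wh U\|_F^2\le N(1-q^2)\le4N/\sqrt\mu .
\]
We use the known bound $\|\wh V^k\|^2\le\|\wh V\|_F^{2k}/k!$ for strictly triangular matrices \citep{gi03}. To verify it, let $\tau_i$ be the norm of column $i$ of $\wh V$, and let $P_j$ project onto the first $j$ coordinates. Then $\|\wh V^kP_j\|^2\le\sum_{i\le j}\tau_i^2\|\wh V^{k-1}P_{i-1}\|^2$. By induction, $\|\wh V^k\|^2$ is at most the $k$th elementary symmetric function of the $\tau_i^2$.

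If $N<k\sqrt\mu/81$, then $\|\wh V\|_F^2\le e^{-3}k$, and so $\|\wh V^k\|\le e^{-k}$. Since $\omega_{k+2}^*z=\omega_1^*\wh V^kx_1$ and $\|x_1\|\le\|z\|$, we get
\[
|a_{k+2}|/\sqrt2\le2\eps+e^{-k}(\|f\|_\infty+2\eps),
\]
which contradicts the hypothesis.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $f=T_d$ and $\eps=1/20$, so that $\cE(f,\eps)\le d\log20$. Take $p=f$ and $k=\lfloor d/2\rfloor$. The matrix $H_p$ is a permutation matrix, so \eqref{eq:XH} gives $\sigma_k(X)\ge2^{-1/2}-\|E\|_F/\sqrt k>2\eps$. By \eqref{eq:det}, $gQ\ge\frac k2\log k$. Thus a remainder of order $d\log d$ does occur in Theorem~\ref{thm:main}.
\end{remark}

\section{The Chebyshev algorithm with feedback}\label{sec:alg}

A \emph{realization} of order $m$ of the polynomial $p=\sum_ka_kT_k$ is a triple $(J,u,b)$, where $J\in\C^{m\times m}$ is strictly lower triangular and $u,b\in\C^m$, such that
\[
\|J\|<1,\qquad\|u\|\le1,\qquad a_{k+2}=b^TJ^ku\quad\text{for all }k\ge0 .
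\]
We write $\delta(J):=-\log\det(I-J^*J)$, and we denote by $\mathcal O$ the matrix with rows $b^T,b^TJ,\dots,b^TJ^{m-1}$.

Algorithm~\ref{alg:1} evaluates $Ap(A^{-1}B)v$ from a realization. If $J$ is a multiple of $Z$, $u=e_1$, and the solves are exact, it is a scaled form of the Chebyshev recurrence. Two devices make inexact solves cheap. The matrix $G$ predicts each solution from the earlier ones. The matrix $\varPhi$ adds earlier residuals to the later right-hand sides, so that their effects on the output nearly cancel. Both matrices are independent of $A$, $B$, and $v$.

\begin{algorithm2e}[t]
\caption{Chebyshev algorithm with feedback for computing $Ap(A^{-1}B)v$.}\label{alg:1}
\KwIn{$A$, $B$, $v$, the coefficients $a_0,a_1,a_2$ and a realization $(J,u,b)$ of $p$, and a tolerance $\eta$.}
\KwOut{A vector $y$ with $\|y-Ap(A^{-1}B)v\|_{A^{-1}}\le\eta\|v\|_A$.}
$\nu:=\eta/(2m^2)$\;
Compute lower triangular $G$ and $F$, with positive diagonals, such that $G^*G=I-J^*J$ and $(FF^*)^{-1}=(I-JJ^*)^{-1}+\nu^{-2}\mathcal O^*\mathcal O$.\;
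$\varPhi:=(I-J^2)F\diag(F_{11},\dots,F_{mm})^{-1}$\;
\For{$i=1,\dots,m$}{
$z_i:=u_iBv-(Ju)_iAv+\sum_{j<i}\bigl(2J_{ij}Bt_j-(J^2)_{ij}At_j-\varPhi_{ij}r_j\bigr)$\;\label{ln:rhs}
$t_i^0:=-G_{ii}^{-1}\sum_{j<i}G_{ij}t_j$\;
Obtain $t_i$ by $\bigl\lceil g^{-1}\log\bigl(22/(G_{ii}F_{ii})\bigr)\bigr\rceil$ conjugate gradient steps on $At=z_i$, starting at $t_i^0$.\;\label{ln:cg}
Store $At_i$, $Bt_i$, and $r_i:=z_i-At_i$.\;
}
\Return{$y:=(a_0-a_2)Av+a_1Bv+\sum_i\bigl(2b_iBt_i-(b^TJ)_iAt_i\bigr)$}\;\label{ln:out}
\end{algorithm2e}

\subsection{Error analysis of Algorithm~\ref{alg:1}}

\begin{lemma}\label{lem:alg}
If \eqref{eq:class} holds with $\cI=[-1,1]$, then the output of Algorithm~\ref{alg:1} has the stated accuracy. The algorithm makes $m+1$ products with $B$, and the total number of products is at most
\begin{equation}\label{eq:cost}
4m+2+\frac1g\Bigl(m\log22+\delta(J)+\sum_{j=1}^m\log\bigl(1+\sigma_j(\mathcal O)/\nu\bigr)\Bigr).
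\end{equation}
\end{lemma}

\begin{proof}
In this proof, vectors of $\C^n$ are measured in the $A$-norm, for which $\varGamma:=A^{-1}B$ is a selfadjoint contraction. A stacked vector $t=(t_1,\dots,t_m)$ has norm $(\sum_i\|t_i\|_A^2)^{1/2}$, and an $m\times m$ matrix $M$ acts on it as $M\otimes I$.

\emph{The exact recurrence.} Let
\[
\mathcal L:=(I+J^2)\otimes I-2J\otimes\varGamma,\qquad t^\star:=\sum_{k=0}^{m-1}J^ku\otimes T_{k+1}(\varGamma)v .
\]
The three-term recurrence gives $\mathcal Lt^\star=u\otimes\varGamma v-Ju\otimes v$. It also shows that Line~\ref{ln:out}, with $t^\star$ in place of $t$, returns $Ap(\varGamma)v$. Clearly $\|t^\star\|\le m\|v\|_A$.

Define $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ by $\epsilon_i=A^{-1}r_i/F_{ii}$. As $\varPhi$ has unit diagonal, Line~\ref{ln:rhs} says that $\mathcal Lt=\mathcal Lt^\star-(I-J^2)F\epsilon$. Therefore
\begin{equation}\label{eq:prop}
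t=t^\star-\mathcal GF\epsilon,\qquad\mathcal G:=\mathcal L^{-1}(I-J^2)=I+2\sum_{k=1}^{m-1}J^k\otimes T_k(\varGamma).
\end{equation}

\emph{The gain of the loop.} Let $D=(I-J^*J)^{1/2}$ and $D_*=(I-JJ^*)^{1/2}$. The matrix $\left[\begin{smallmatrix}J&D_*\\D&-J^*\end{smallmatrix}\right]$ is unitary. Apply it to $(w,\xi)$, where $w=\zeta(I-\zeta J)^{-1}D_*\xi$ and $|\zeta|=1$. The first block of the result is $w/\zeta$, so $\|Dw-J^*\xi\|=\|\xi\|$. Hence $\|D(I-\zeta J)^{-1}D_*\|\le2$.

On the eigenspace of $\varGamma$ for the eigenvalue $\cos\theta$, the operator $\mathcal G$ acts as
\[
(I-e^{i\theta}J)^{-1}+(I-e^{-i\theta}J)^{-1}-I .
\]
Since $G^*G=D^2$ and $FF^*\preceq D_*^2$, we conclude that $\|G\mathcal GF\|\le5$.

\emph{The inner solves.} Performing $k$ conjugate gradient steps multiplies the $A$-norm of the error by at most $2q^k$. Thus Line~\ref{ln:cg} ensures that
\[
\|A^{-1}r_i\|_A\le\frac{G_{ii}F_{ii}}{11}\bigl(\|A^{-1}r_i\|_A+\|t_i-t_i^0\|_A\bigr).
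\]
Now $G_{ii}F_{ii}\le1$ and $G_{ii}(t_i-t_i^0)=(Gt)_i$, so $\|\epsilon_i\|_A\le\|(Gt)_i\|_A/10$. With \eqref{eq:prop}, this gives
\[
\|\epsilon\|\le\tfrac1{10}\|Gt\|\le\tfrac1{10}\bigl(m\|v\|_A+5\|\epsilon\|\bigr),\qquad\text{whence}\qquad\|\epsilon\|\le\tfrac m5\|v\|_A .
\]

\emph{The output.} The definition of $F$ gives $\|\mathcal OF\|\le\nu$, so $\|b^TJ^kF\|\le\nu$ for all $k\ge0$. By \eqref{eq:prop},
\[
\|y-Ap(\varGamma)v\|_{A^{-1}}=\bigl\|(b^T\otimes2\varGamma-b^TJ\otimes I)\,\mathcal GF\epsilon\bigr\|_A\le6m\nu\|\epsilon\|\le\eta\|v\|_A .
\]

\emph{The cost.} Two products give $Av$ and $Bv$. Besides its conjugate gradient steps, iteration $i$ needs $At_i^0$, $At_i$, and $Bt_i$. Finally,
\[
\prod_iG_{ii}^{-2}=e^{\delta(J)},\qquad\prod_iF_{ii}^{-2}=e^{\delta(J)}\det(I+\nu^{-2}D_*\mathcal O^*\mathcal OD_*)\le e^{\delta(J)}\prod_j\bigl(1+\sigma_j(\mathcal O)/\nu\bigr)^2 .
\]
Summing the step counts on Line~\ref{ln:cg} gives \eqref{eq:cost}.
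\end{proof}

The proof uses only the error reduction of the inner solver. Hence the upper bounds also hold for preconditioned conjugate gradients, with $\mu$ a bound on the condition number of the preconditioned matrix and with one application of the preconditioner per step.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\rho_j\le\eps/2$ for $j\ge d-1$, we have
\[
\cE(f,40d^{3/2}\eps)\ge\cE(f,\eps)-d\log(40d^{3/2}),
\]
and the lower bound follows from Theorem~\ref{thm:lower}(a).

For the upper bound, let $p=\sum_{k\le d}a_kT_k$ be real and within $\eps/2$ of $f$. Put $m=d-1$ and $\vartheta=1-1/d$. Run Algorithm~\ref{alg:1} with $\eta=\eps/2$ and
\[
J=\vartheta Z,\qquad u=e_1,\qquad b_i=\vartheta^{1-i}a_{i+1}.
\]
Then $\delta(J)\le m\log d$ and $\mathcal O=H_p\diag(1,\vartheta^{-1},\dots,\vartheta^{1-m})$, where $\vartheta^{1-m}\le e$. By Lemma~\ref{lem:hankel}, $\sigma_{j+1}(\mathcal O)\le2e(\rho_j(f)+\eps/2)$. As $\nu=\eps/(4m^2)$,
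\[
\log\bigl(1+\sigma_{j+1}(\mathcal O)/\nu\bigr)\le\log_+\bigl(\rho_j(f)/\eps\bigr)+\log(33d^2).
\]
The expression in parentheses in \eqref{eq:cost} is therefore at most $\cE(f,\eps)+m\log(726d^3)$, and $726<9^3$.
\end{proof}

\subsection{A realization for stiff problems}

The choice $J=\vartheta Z$ costs $\delta(J)\approx m\log m$. If $f$ is hard to approximate only near one end of $\cI$, there is a realization with $\delta(J)=O(m)$. We first show how to make the singular values of $\mathcal O$ small without increasing $\delta(J)$ by much.

\begin{lemma}\label{lem:balance}
Let $(J,u,b)$ be a realization of $p$ such that $\mathcal K=[u,Ju,\dots,J^{m-1}u]$ is nonsingular. Then $p$ has a realization $(J',u',b')$ of the same order with
\[
\delta(J')\le\delta(J)+m\log2,\qquad\sigma_j(\mathcal O')^2\le\sqrt m\,\|b\|\,\sigma_j(H_p)\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $W=\mathcal K^*\mathcal K$ and $X=W^{1/2}=L^*L$, with $L$ lower triangular. Set $J'=LZL^{-1}$, $u'=Le_1$, and $b'^T=b^T\mathcal KL^{-1}$. Since $J\mathcal K=\mathcal KZ$, we have $b'^TJ'^ku'=b^TJ^ku$. Moreover, $\|u'\|^2=X_{11}\le W_{11}^{1/2}\le1$.

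We have $\mathcal O\mathcal K=H_p$ and $\mathcal O'=H_pL^{-1}$, so $\mathcal O'\mathcal O'^*=(H_pX^{-1})H_p^*$. The second claim follows from $\|H_pX^{-1}\|=\|\mathcal O\|\le\sqrt m\|b\|$.

Let $\varDelta=W-Z^*WZ=\mathcal K^*(I-J^*J)\mathcal K\succ0$, and let $Y$ solve $XY+YX=\varDelta$. Note that $(Z^*XZ)^2\preceq Z^*WZ$. The square root is operator monotone and operator concave, and $Y$ is its derivative at $W$ in the direction $\varDelta$. Hence
\[
Z^*XZ\preceq(W-\varDelta)^{1/2}\preceq X-Y .
\]
In an eigenbasis of $X$, with eigenvalues $\xi_i$, the matrix $Y$ is the Hadamard product of $\varDelta$ and the positive semidefinite matrix $(1/(\xi_i+\xi_j))$. Thus $Y\succ0$, and Oppenheim's inequality \citep[sect.~7.8]{hj13} gives $\det Y\ge\det\varDelta/(2^m\det X)$. Therefore $I-J'^*J'\succeq L^{-*}YL^{-1}\succ0$ and
\[
\det(I-J'^*J')\ge2^{-m}\det\varDelta/\det W=2^{-m}e^{-\delta(J)}.\qedhere
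\]
\end{proof}

\begin{theorem}\label{thm:endpoint}
Let $\mu\ge2$, $M\ge1$, and $0<h,\eps\le1/2$. Let $f$ be real on $[-1,1]$, analytic in a neighborhood of
\[
\mathcal D_h:=\{x\in\C:|x|\le3,\ \re x\le1+2h^2\},
\]
and bounded by $M$ on $\mathcal D_h$. Put $\lambda=\log(M/(h\eps))$, and let $r$ satisfy $\rho_r(f)\le e^{-12\lambda}$. Then
\[
Q(f,\mu,\eps)=O\bigl(\sqrt\mu\,\lambda\,(h^{-1}+r)\bigr),
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
The set $\mathcal D_h$ contains the Bernstein ellipse with parameter $1+h$, so
\begin{equation}\label{eq:bern}
|a_k|\le2M(1+h)^{-k}.
\end{equation}
Hence $\psi(\zeta):=\sum_{k\ge0}a_{k+2}\zeta^k$ is $O(M/h)$ on the closed unit disk.

If $|\zeta|\ge1$ and $|\zeta+1|\le2+2h$, then $x=(\zeta+\zeta^{-1})/2$ lies in $\mathcal D_h$. Indeed, $|x|\le3$. Also, $\re x=\xi(1+|\zeta|^{-2})/2$ with $\xi=\re\zeta\le1+2h$. This is at most $1$ if $\xi\le1$, and at most $(\xi+\xi^{-1})/2\le1+2h^2$ otherwise. The identity
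\[
f(x)=a_0+a_1x+\tfrac12\bigl(\zeta^2\psi(\zeta)+\zeta^{-2}\psi(\zeta^{-1})\bigr)
\]
now continues $\psi$ analytically to the disk $|\zeta+1|\le2+2h$, where it remains $O(M/h)$.

Apply Cauchy's formula on the boundary of this disk, and substitute $w=(2+h)/(\zeta+1)$. We obtain
\[
a_{k+2}=\int\chi(w)^k\,d\varsigma(w),\qquad\chi(w):=\frac{w}{2+h-w}=\frac1\zeta ,
\]
for a complex measure $\varsigma$ of total variation $O(M/h)$, supported in $|w|\le1-h/3$.

Let $J=\chi(Z)$, of order $m$, and let $u=e_1$ and $b_i=\int w^{i-1}d\varsigma$. On the unit disk $|\chi|\le(1+h)^{-1}$, so $\|J\|<1$. The vector $J^ku$ holds the first $m$ Taylor coefficients of $\chi^k$, and all Taylor coefficients of $\chi^k$ are bounded by $(1+h)^{-k}$. Therefore the numbers $\wt a_{k+2}:=b^TJ^ku$ satisfy
\[
\sum_{k\ge2}|a_k-\wt a_k|=O\bigl(Mh^{-3}e^{-mh/3}\bigr).
\]
We can choose $m=O(\lambda/h)$ so that this sum is at most $e^{-12\lambda}$. Then $p=a_0+a_1T_1+\sum_{k\ge2}\wt a_kT_k$ is within $\eps/2$ of $f$, and by Lemma~\ref{lem:hankel}, $\sigma_{j+1}(H_p)\le2\rho_j(f)+e^{-12\lambda}$.

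The matrix $I-J^*J$ dominates the Toeplitz matrix with symbol $1-|\chi|^2$. By Szeg\H{o}'s inequality, a Toeplitz determinant of order $m$ with positive symbol is at least the $m$th power of the geometric mean of the symbol. On the unit circle,
\[
1-|\chi(w)|^2\ge1-\frac1{|2-w|^2}=\frac{2|1-w|^2}{|2-w|^2},
\]
and the last function has geometric mean $1/2$. Hence $\delta(J)\le m\log2$.

As $\chi'(0)\ne0$, Lemma~\ref{lem:balance} applies. Run Algorithm~\ref{alg:1} with the resulting realization and $\eta=\eps/2$. We have $\|b\|=O(\sqrt mM/h)$ and $m=O(e^{2\lambda})$, so
\[
\sigma_j(\mathcal O')^2/\nu^2=O\bigl(m^5Mh^{-1}\eps^{-2}\sigma_j(H_p)\bigr)=O\bigl(e^{12\lambda}\sigma_j(H_p)\bigr).
\]
In \eqref{eq:cost}, the terms of the sum with $j\le r$ are thus $O(\lambda)$, and the others are $O(1)$. The claim follows, because $1/g\asymp\sqrt\mu$.
\end{proof}

\section{Powers, logarithm, and exponential}\label{sec:examples}

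\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $f$ is analytic on $\cI$, we can take $d=O(\ell)$, and Theorem~\ref{thm:main} gives $gQ=\cE(f,\eps)+O(\ell\log\ell)$. If $\log(1/\rho_j)\sim\gamma j$, then $\cE\sim\ell^2/(2\gamma)$, which is (a).

For (b) we use the following theorem of \citet{go78}. Let $f$ be the Cauchy transform of a measure with almost everywhere positive density on a real interval $\cI'$ disjoint from $\cI$. Then the $j$th root of the error of best approximation of type $(j,j)$ on $\cI$ tends to $e^{-2\mathfrak m}$. Here $e^{\mathfrak m}$ is the ratio of the radii of an annulus conformally equivalent to the complement of $\cI\cup\cI'$ in the Riemann sphere.

The same limit holds for type $(j+1,j)$, which lies between types $(j,j)$ and $(j+1,j+1)$. In the variable $1/(x-1/2)$, the functions $x^t$ and $\log x$ are of the required form, up to a sign and an additive constant, and $\cI'$ is the image of $[-\infty,0]$.The inverse Joukowski map takes the complement of $[1,\kappa]\cup[-\infty,0]$ to the unit disk slit along $[0,z_0]$. This is the Gr\"otzsch ring, for which $2\mathfrak m=\pi K(\sqrt{1-z_0^2})/K(z_0)$. Now apply (a).

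For (c), \citet{br84} proved that the best error of type $(i,j)$ for $e^x$ on $[-1,1]$ is asymptotic to
\[
\frac{2^{-i-j}\,i!\,j!}{(i+j)!\,(i+j+1)!}\qquad\text{as }i+j\to\infty .
\]
Hence $\log(1/\rho_j)\sim2j\log j$, and $\cE\sim\ell^2/(4\log\ell)$.
\end{proof}

Theorem~\ref{thm:stiff} requires estimates that are uniform in the interval. We map $[-1,1]$ affinely onto $\cI$ so that $x=1$ goes to the left endpoint, and we let $a_k$ be the Chebyshev coefficients in the variable $x$. The original variable is now called $\xi$. The positive constants $c$ and $C$ depend on $t$ at most.

\begin{lemma}\label{lem:est}
For $f(\xi)=\xi^t$ or $f(\xi)=\log\xi$ on $[1,\kappa]$, with $\kappa\ge2$, and for $j\ge0$ and $k\ge1$,
\begin{equation}\label{eq:pow}
\frac{c\,e^{-Cj/\log\kappa}}{\kappa(j+1)}\le\rho_j\le C\kappa^2e^{-cj/\log\kappa},\qquad|a_k|\ge\frac{c\,z_0^{k+1}}{(k+1)^2}.
\end{equation}
For $f(\xi)=e^{-\xi}$ on $[0,\tau]$, with $\tau\ge2$,
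\begin{equation}\label{eq:exp}
\rho_j\le2^{-j},\qquad\rho_j\ge e^{-C(j+1)}\ \text{ if }3j+3\le\tau,\qquad|a_k|\ge c\,\tau^{-1/2}e^{-k(k+1)/\tau}.
\end{equation}
\end{lemma}

\begin{proof}
We begin with the upper bound in \eqref{eq:pow}. Write $f$ as a Cauchy integral over the boundary of $\{1/2\le|\xi|\le2\kappa,\ |\arg\xi|\le\pi/4\}$. Split this boundary into $O(\log\kappa)$ arcs, each no longer than half its distance from $\cI$. On each arc, expand the Cauchy kernel about one of its points and keep $k$ terms. This gives a rational function with a single pole, of order $k$, and an error $O(\kappa2^{-k})$. Adding up and taking the real part proves the bound.

For the lower bounds, put $x=(z+z^{-1})/2$, so that $\xi=\frac{\kappa-1}4(z_0+z_0^{-1}-z-z^{-1})$. Collapsing the contour in $a_k=\frac1{\pi i}\oint f\,z^{k-1}dz$ onto the cut $[0,z_0]$ gives
\[
a_k=-2\int_0^{z_0}z^{k-1}w(z)\,dz,
\]
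where $w=1$ for the logarithm and $w=\pi^{-1}\sin(\pi t)|\xi|^t$ for the power. On the cut,
\[
|\xi|=\frac{\kappa-1}4\cdot\frac{(z_0-z)(1-zz_0)}{zz_0}\ge c(z_0-z).
\]
Thus $w\ge c(z_0-z)$ in both cases, which gives the bound on $|a_k|$.

Identify a sequence with the function $\phi$ in the Hardy space $H^2$ that has it as Taylor coefficients. The quadratic form of $-H_f$ is then $2\int_0^{z_0}|\phi|^2zw\,dz$. The map $y=\log\frac{1+z}{1-z}$ takes the unit disk to the strip $|\operatorname{Im}y|<\pi/2$, and it takes $[0,z_0]$ to $[0,y_0]$, where $y_0=\frac12\log\kappa$. On the middle third of $[0,y_0]$ we have $zw\,dz/dy\ge c/\kappa$.

The functions $e^{6\pi iky/y_0}$, for $k=0,\dots,j$, are orthogonal on that middle third and bounded by $e^{3\pi^2j/y_0}$ on the strip. On their span, the quadratic form is therefore at least $c\kappa^{-1}(j+1)^{-1}e^{-6\pi^2j/y_0}\|\phi\|_{H^2}^2$. The minimax principle and Lemma~\ref{lem:hankel} complete the proof of \eqref{eq:pow}.

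The first bound in \eqref{eq:exp} is due to \citet{cmv69}, and it holds on all of $[0,\infty)$. For the second, let $P/D$ have type $(j+1,j)$ and error $\rho$. Normalize $D$ so that the maximum of $|D|$ on $[0,j+1]$ is $1$, attained at $\xi_0$. By Chebyshev's inequality for the growth of polynomials, $|D|\le C^j$ on $[0,3j+3]$. Hence $|De^{-\xi}-P|\le C^j\rho$ there.

Let $\mathsf E$ be the shift $\xi\mapsto\xi+1$. Expanding
\[
\bigl((\mathsf E-e^{-1})-(\mathsf E-1)\bigr)^{2j+2}=(1-e^{-1})^{2j+2}
\]
by the binomial theorem, we can write $I=\Pi_1+\Pi_2$, where $\Pi_1$ is divisible by $(\mathsf E-1)^{j+2}$ and $\Pi_2$ by $(\mathsf E-e^{-1})^{j+1}$. Both are polynomials in $\mathsf E$ of degree at most $2j+2$, with coefficients of total modulus at most $C^{j+1}$. Since $\Pi_1P=0$ and $\Pi_2(De^{-\xi})=0$, we get $De^{-\xi}=\Pi_1(De^{-\xi}-P)$. Evaluating at $\xi_0$ gives $e^{-(j+1)}\le C^{2j+1}\rho$.

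Finally, $|a_k|=2e^{-\tau/2}I_k(\tau/2)$, where $I_k$ is the modified Bessel function. We have $e^{-\tau/2}I_0(\tau/2)\ge c\tau^{-1/2}$, and by \citet{am74},
\[
\frac{I_k(y)}{I_{k-1}(y)}\ge\frac{y}{k+\sqrt{k^2+y^2}}\ge e^{-k/y},\qquad y>0,\quad k\ge1 .
\]
Multiplying these ratios gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stiff}]
Set $(d_0,r_0)=(\sqrt\kappa\,\ell,\ \ell\log\kappa)$ in case (a), and $(d_0,r_0)=(\sqrt{\tau\ell},\ \ell)$ in case (b). We must show that $Q\asymp\sqrt\mu\,(d_0+r_0\ell)$.

In case (a), take $h=(2\kappa)^{-1/2}$. On $\mathcal D_h$ we have $\re\xi\ge1/2$ and $|\xi|\le2\kappa$, so $M=O(\kappa)$. In case (b), take $h=\frac12\sqrt{\ell/\tau}$ and $M=e^{\ell/4}$. In both cases $\lambda=O(\ell)$ and $\lambda/h=O(d_0)$, and Lemma~\ref{lem:est} allows $r=O(r_0)$. Theorem~\ref{thm:endpoint} gives the upper bound.

By \eqref{eq:bern}, we may take $d=O(d_0)$ in Theorem~\ref{thm:lower}. If the constant $C$ in the statement is large enough, then $40d^{3/2}\eps\le\eps^{3/4}$, and Lemma~\ref{lem:est} gives $\rho_j\ge\eps^{1/2}$ for $j\le cr_0$. Theorem~\ref{thm:lower}(a) now yields $gQ\ge cr_0\ell/4$.

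Similarly, for $k=\lfloor cd_0\rfloor$ with $c$ small, Lemma~\ref{lem:est} gives $|a_{k+2}|\ge\eps^{1/2}$. If $k\ge\ell$, the hypothesis of Theorem~\ref{thm:lower}(b) holds, and $Q\ge k\sqrt\mu/81$. If $k<\ell$, then $d_0=O(r_0\ell)$ and the previous bound suffices.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a single Hermitian matrix, the cost of applying $f$ to a vector is governed by polynomial approximation. For a pencil in the class \eqref{eq:class}, Theorem~\ref{thm:main} shows that rational approximation takes over, up to a remainder that depends only on $\mu$ and the polynomial degree. Each $\rho_j$ above the tolerance costs as much as one conjugate gradient solve with $A$ to relative accuracy $\eps/\rho_j$, wherever the poles of the approximants lie.

Our results count products only. Algorithm~\ref{alg:1} stores $O(m)$ vectors and performs $O(m^2)$ vector updates outside the inner solves. In the limit considered in Corollary~\ref{cor:exact}(b), this is of the same order as the number of products, but for stiff problems it can be much larger. It would be useful to have a version with short recurrences, and an analysis in floating-point arithmetic, which we have not attempted.

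Two questions about sharp constants also remain open. One concerns the stiff regime of Theorem~\ref{thm:stiff}. The other concerns pencils for which the spectra of $A$ and $B$ are bounded separately.

\section*{Appendix}

We prove Lemma~\ref{lem:chain}. Hiding an instance by a random rotation is the device used by \citet{ch24} and \citet{dem26}. Scaling $A$ and $B$ together does not affect the claim, so we take $c=1$.

\emph{Finite dimension.} Suppose first that the space is $\C^k$. We prove the claim with $\sqrt2\,\eps$ in place of $2\eps$. For a large integer $K$, let
\[
\mathsf A=A\otimes I_K,\qquad\mathsf B=B\otimes I_K,\qquad\mathsf v=v\otimes e_1 .
\]
Run the algorithm on $(W^*\mathsf AW,W^*\mathsf BW,W^*\mathsf v)$, where $W$ is a Haar distributed unitary matrix. We can fix the internal randomness of the algorithm so that it succeeds with probability at least $2/3$ over $W$.

Let $\mathcal V_j$ be the span of the input vector and of the first $j$ queries and answers. Given these vectors and their images under $W$, the matrix $W$ is uniformly distributed among the unitary matrices with that restriction to $\mathcal V_j$, since all of them produce the same history. Thus $W$ sends the component of the next query $w_{j+1}$ orthogonal to $\mathcal V_j$, if it is nonzero, to a uniformly random direction in $(W\mathcal V_j)^\perp$. We may generate that direction by projecting a standard Gaussian vector $\gamma_{j+1}$, independent of the past. Hence
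\[
Ww_{j+1}\in W\mathcal V_j+\C\gamma_{j+1},\qquad
W\mathcal V_{j+1}=W\mathcal V_j+\C Ww_{j+1}+\C(\alpha_{j+1}\mathsf A+\beta_{j+1}\mathsf B)Ww_{j+1}.
\]
Treating the output $\mathsf y$ as one more query gives $W\mathsf y\in W\mathcal V_N+\C\gamma_{N+1}$.

Let $\mathcal S\subset\C^K$ be the smallest subspace such that $\gamma_1,\dots,\gamma_{N+1}\in\C^k\otimes\mathcal S$, and let $P$ be the orthogonal projector onto it. The distribution of $\mathcal S$ is unitarily invariant, and $\dim\mathcal S\le k(N+1)$. So $\|Pe_1\|^2$ has mean at most $k(N+1)/K$. For $K$ large, there is an outcome in which the algorithm succeeds and $\|Pe_1\|^2\le1/2$. Fix such an outcome, and put
\[
e=\frac{(I-P)e_1}{\|(I-P)e_1\|^2},\qquad\pi=I\otimes e^* .
\]
Then $\pi\gamma_j=0$, $\pi\mathsf v=v$, $\pi\mathsf A=A\pi$, and $\pi\mathsf B=B\pi$. It follows that $\cM_j=\pi W\mathcal V_j$ is a chain, and that $y=\pi W\mathsf y$ lies in $\cM_N$. Since $\|e\|\le\sqrt2$,
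\[
\|y-\varphi(A,B)v\|_{A^{-1}}\le\sqrt2\,\|W\mathsf y-\varphi(\mathsf A,\mathsf B)\mathsf v\|_{\mathsf A^{-1}}\le\sqrt2\,\eps\|v\|_A .
\]

\emph{The general case.} Take a polynomial $p$ within $\eps/10$ of $f$. Let $\mathcal Y$ be the span of the vectors obtained by applying at most $N$ factors $A$ or $B$ to $v$, together with the vectors $A(A^{-1}B)^jv$ for $0\le j\le\deg p$. Let $A_0$ and $B_0$ be the compressions of $A$ and $B$ to the finite-dimensional space $\mathcal Y+A^{-1}\mathcal Y$. They satisfy the same inequalities as $A$ and $B$.

On $\mathcal Y$ we have $A_0^{-1}=A^{-1}$, and by induction on the degree,
\[
A_0p(A_0^{-1}B_0)v=Ap(A^{-1}B)v\in\mathcal Y .
\]
A chain of length $N$ for $(A_0,B_0,v)$ lies in $\mathcal Y$ and is a chain for $(A,B,v)$. Apply the finite-dimensional case to $(A_0,B_0,v)$. Replacing $f$ by $p$, passing to $(A,B)$, and replacing $p$ by $f$ leaves an error of at most $(\sqrt2+1/5)\eps\|v\|_A\le2\eps\|v\|_A$. \qed

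\end{document}
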